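# How hard is it to guide a present-biased agent through a short project?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Kleinberg–Oren model, a present-biased agent walks through a weighted acyclic task graph and revises her plan at every vertex. The $T$-path-Deletion problem of Belova et al. (2024) asks whether deleting at most $k$ arcs can make her finish the project through a prescribed set of tasks. They solve it in time $O(m^{2k})$ times a polynomial when every source–target path has at most $m$ arcs. We study how far this result can be improved.

For every fixed $m\ge5$ and task graphs without parallel arcs, we give a kernel of $O(k^{\binom m2}\log k)$ bits. The exponent $\binom m2$ is optimal for every fixed bias $0<\beta<1$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. For an unbiased agent, the exponent is at most $m-1$.

We also reduce the factor $m^{2k}$ to $\binom{m+k}{k}m^k$. Up to a factor $2^{O(k)}$, this is the largest possible number of minimal solutions. The constant $2$ in $m^{2k}$ nevertheless cannot be lowered, unless satisfiability of branching programs can be decided exponentially faster than by exhaustive search. Under the same assumption for programs of nearly linear length, the best constant for $k=\lceil m^\alpha\rceil$ with rational $0<\alpha<1$ is $2-\alpha$.

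## 1 Introduction

A person with *present bias* gives more weight to today's effort than to tomorrow's [2]. She may therefore adopt a plan and drop it a day later, although she has learned nothing new. Kleinberg and Oren [17] describe this behavior as a walk in a graph of tasks. Our results rest on one feature of their model: the walk depends on tasks that the agent never performs. We start with an example.

**Steering by tasks that are never done.** Carol starts a project at $s$ and finishes it at $t$. The tasks $sa$, $sb$, $ac$ and $bc$ are free, while $at$, $bt$ and $ct$ cost $5$, $6$ and $8$. She counts the next task in full and all later tasks at half price.

At $s$, the path $sat$ looks cheapest, so she moves to $a$. There the task $at$ costs $5$, while $act$ seems to cost only $4$. She ends up following $sact$.

Her manager Dan wants the task $bc$ done. He can achieve this by deleting $at$: Carol then plans $sbt$, moves to $b$, and follows $sbct$. Her first step has thus revealed whether an arc off her route was deleted. In a larger project, every step can inspect a whole new path in this way.

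> **Kleinberg–Oren model.** An instance is a tuple $M=(G,w,s,t,\beta,r)$, where
> - $G$ is a directed acyclic graph with $E(G)\subseteq V(G)\times V(G)$;
> - $w\colon E(G)\to\mathbb N_0$ gives the weights of the arcs;
> - $s\ne t$ are the start and the target;
> - $\beta\in(0,1]$ is a rational bias, and $r\ge0$ is a rational reward.

The *perceived cost* of a path with arcs $e_1,\dots,e_p$ is $w(e_1)+\beta\sum_{i\ge2}w(e_i)$. We order the $v$-$t$ paths by perceived cost, breaking ties lexicographically by a fixed order of the vertices. The first path in this order is the *plan* at $v$.

The agent starts at $s$. At a vertex $v\neq t$, she abandons the project if there is no plan or if its perceived cost exceeds $\beta r$. Otherwise she traverses the first arc of the plan. Our lower bounds do not depend on how ties are broken.

**Guiding through specified arcs.** A *$T$-path* is an $s$-$t$ path that contains every arc of $T$. Belova, Dementiev, Fomin, Golovach and Ignatiev [6] introduced the following problem.

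> **$T$-path-Deletion**
>
> **Input:** A model $M$, a set $T\subseteq E(G)$ and an integer $k$.
>
> **Task:** Decide whether there is a set $D$ of at most $k$ arcs such that the agent follows a $T$-path in $G-D$.

We call such a set $D$ a *solution*. A path *survives* if it has no arc in $D$. The *depth* of an instance is the largest number of arcs on an $s$-$t$ path. Throughout, $m$ is an upper bound on the depth and $|M|$ is the length of the input.

**Parameterized complexity.** A *compression* of size $f(k)$ is a polynomial-time algorithm that maps an instance with parameter $k$ to an equivalent instance of some fixed problem, written with at most $f(k)$ bits. It is a *kernel* if the output is an instance of the original problem. See [10] for background.

**Our contribution.** Belova et al. [6] prove that $T$-path-Deletion is W[1]-hard parameterized by $k$ and NP-hard at constant depth, but solvable in time $O(m^{2k})\cdot|M|^{O(1)}$. The base $m^2$ arises because the agent makes up to $m$ plans with up to $m$ arcs each. We ask whether this square is necessary.

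In Section 2 the depth $m\ge5$ is fixed, and the square appears in the *exponent* of the optimal kernel size. Theorem 8 gives a kernel of $O(k^{\binom m2}\log k)$ bits for graphs without parallel arcs, as defined above. Theorem 4 excludes compressions of size $O(k^{\binom m2-\varepsilon})$ for every fixed $\beta<1$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. For $\beta=1$ the exponent is at most $m-1$ (Corollary 10). Under this assumption, therefore, any bias at all changes the exponent from linear to quadratic.

In Section 3 the depth grows. Theorem 13 solves the problem in time
$$\binom{m+k}{k}m^k\cdot|M|^{O(1)}\le\bigl(e(m+m^2/k)\bigr)^k\cdot|M|^{O(1)}.$$
The base falls from order $m^2$ to order $m$ as $k$ grows from $1$ to $m$. Theorem 12 gives matching exponents for large constant $k$ and for $k=\lceil m^\alpha\rceil$ with $0<\alpha<1$. It assumes that exhaustive search is essentially optimal for satisfiability of branching programs, which in the second case have nearly linear length. Without any assumption, Corollary 14 shows that the base has the right order for the number of minimal solutions.

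**Related work.** Belova, Dementiev, Ignatiev and Sagunov [7] continue the study of [6] with structural parameters such as treewidth and vertex cover. As far as we know, the bound $m^{2k}$ has not been improved or matched before, and no kernel bounds in $k$ were known at fixed depth. Paths that attract the agent without being traversed go back to [17] and are used in the hardness proofs of [3, 22].

The closest classical problem is Length-Bounded Cut. Golovach and Thilikos [16] solve it by branching on a short path. Fluschnik et al. [14] exclude polynomial kernels in the budget plus the length bound. Their instance selector contains paths as long as the number of composed instances, so it does not apply at bounded depth. Our kernel uses the sunflower method for $d$-Hitting Set [10, 13], where the optimal exponent is $d$ unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$ [12].

Recent preprints refute the Exponential Time Hypothesis and the bounded-width Strong ETH [9, 19], and we use neither. The hypothesis that CNF-SAT with *unbounded* clause width has no $2^{(1-\delta)n}\cdot\mathrm{poly}$ algorithm remains open [18]. It implies the assumption needed for Theorem 12(a). Abboud et al. [1] used branching programs as a basis for fine-grained lower bounds. Splitting variables into $k$ blocks is standard; see [20].

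## 2 Motivate in Few Steps

In this section $m\ge5$ is a constant and $\mu=\binom m2$. We prove the lower bound first, using two known tools.

**Proposition 1** ([8, 11, 12]). *Let $\Lambda$ be an NP-complete language, $Q$ a parameterized problem and $d$ a positive integer. Suppose that a polynomial-time algorithm maps any $N$ strings of equal length $n$ to an instance of $Q$ with parameter $O(N^{1/d})\cdot n^{O(1)}$, which is a yes-instance exactly when one of the strings is in $\Lambda$. Then $Q$ has no compression of size $O(k^{d-\varepsilon})$ for any $\varepsilon>0$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

**Proposition 2** (the textbook reduction, see [15]). *Given a Boolean circuit of fan-in two with $g$ gates and inputs, one can compute in polynomial time a graph $H$ with $O(g)$ vertices and edges, including a vertex for each input literal, and an integer $h=O(g)$ with the following property. A partial assignment $Z$ extends to an accepted input if and only if $H$ has a vertex cover of size at most $h$ that contains the set $S(Z)$ of literals made true by $Z$.*

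*Proof.* Using a variable for each gate, express acceptance by $O(g)$ clauses of three literals, with repetitions allowed. Join the two literals of each variable by an edge. For each clause add a triangle, and join its corners to the corresponding literals. Let $h$ be the number of variables plus twice the number of clauses.

A cover of size at most $h$ takes exactly one literal per variable and two corners per triangle. The sets of literals that occur in such covers are exactly the satisfying assignments. ∎

Next we turn a graph $H$ into a task graph $K$, the *checker*. It is a variant of the reductions from Vertex Cover to length-bounded cuts [4, 5], and its gadget imitates subdividing an edge twice [21].

Let $L\ge0$ and $B\ge2$ be integers. The checker contains $s$, $t$ and $V(H)$, with an arc $xt$ of weight $L$ for every $x\in V(H)$. For every edge $xy$ of $H$, with its ends in an arbitrary order, it has a *gadget* with new vertices $a,a',b,c$ and these arcs:

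| arc | $sa$ | $sa'$ | $ab$ | $a'b$ | $bc$ | $ax$ | $cy$ | $ct$ |
|---|---|---|---|---|---|---|---|---|
| weight | $0$ | $0$ | $0$ | $B$ | $0$ | $B$ | $0$ | $L+B$ |

Exactly five $s$-$t$ paths pass through a gadget. The four paths
$$saxt,\qquad sabct,\qquad sabcyt,\qquad sa'bcyt$$
have weight at most $L+B$, and we call them *short*. The fifth, $sa'bct$, has weight $L+2B$. The depth of $K$ is at most $5$, and all arcs leaving $s$ have weight $0$.

**Lemma 3.**

1. *If $X$ is a vertex cover of $H$, then the arcs $xt$ with $x\in X$, together with one suitable arc per gadget, meet all short paths.*
2. *If $D$ meets all short paths, then $H$ has a vertex cover of size at most $|D\cap E(K)|-|E(H)|$ that contains every $x\in V(H)$ with $xt\in D$.*

*Proof.* For the first part, in the gadget of $xy$ take $bc$ if $x\in X$, and take $sa$ otherwise.

For the second part, let $X_0=\{x\in V(H):xt\in D\}$. Every gadget contains an arc of $D$, because of $sabct$. If $x,y\notin X_0$, then the gadget of $xy$ contains at least two, because $saxt$ and $sa'bcyt$ are arc-disjoint. Adding to $X_0$ one end of every such edge gives the required cover. ∎

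**Theorem 4.** *Fix $m\ge5$, a rational $\beta\in(0,1)$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, $T$-path-Deletion with depth at most $m$ has no compression of size $O(k^{\binom m2-\varepsilon})$. This holds even when $|T|=1$ and the weights are polynomial in $k$.*

*Proof.* We apply Proposition 1 with $d=\mu$. The idea is that $O(q)$ deletions can send the agent to any of $q^{m-1}$ vertices in her first step. She then drops her plan, so another $O(q)$ deletions select among $q^{m-2}$ vertices in her second step, and so on.

Take $N$ binary strings of length $n$ and let $q=\max\{2,\lceil N^{1/\mu}\rceil\}$. By repeating strings, assume that there are exactly $q^\mu$ of them. Split them into $q^{\mu-1}$ *batches* of $q$ strings.

Build a circuit of size $q\cdot n^{O(1)}$ that reads a batch and a witness, and accepts if the witness proves that some string of the batch is in $\Lambda$. Let $H$ and $h$ be given by Proposition 2. Then a batch $Z$ contains a string of $\Lambda$ if and only if $H$ has a vertex cover of size at most $h$ containing $S(Z)$. This remains true after we add $\Sigma=(\mu-1)(q-1)$ isolated *padding* vertices to $H$. Set
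$$k=h+|E(H)|+\Sigma,\qquad B=q^{m-1}+2,$$
and let $L$ be the least integer with
$$\beta L+mB+1<L.\tag{1}$$

The graph $G$ consists of the checker $K$ for $H$, $L$ and $B$, together with a tree of *decision vertices* and their attachments. The root of the tree is $s$, at level $0$. For every decision vertex $v$ at a level $i\le m-3$, put $\ell=m-1-i\ge2$ and do the following.

- Create a vertex $v_\gamma$ for every nonempty word $\gamma$ of length at most $\ell$ over $\{0,\dots,q-1\}$. For the empty word $\gamma$, let $v_\gamma=t$.
- For every word $\gamma$ of length less than $\ell$ and every digit $b$, add an arc from $v_{\gamma b}$ to $v_\gamma$.
- The vertices $v_\omega$ with $|\omega|=\ell$ are the *children* of $v$. They are decision vertices at level $i+1$. Add an arc from $v$ to each of them.
- Call the arc leaving the child $v_\omega$ that was added above its *lure*. Give it weight $L+(i+1)B+\operatorname{rank}(\omega)$, where $\operatorname{rank}(\omega)\in\{1,\dots,q^\ell\}$ is the lexicographic rank. The other arcs added above have weight $0$.
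- Add $k+1$ *fallbacks*. These are two-arc paths from $v$ to $t$ through new vertices, with arc weights $0$ and $L+(i+2)B-1$ in this order.

The *offer* of a child $v_\omega$ is the path that goes from $v$ to $v_\omega$, takes the lure, and continues through the prefixes of $\omega$ to $t$.

The decision vertices at level $m-2$ are *final*. There are $q^{(m-1)+\dots+2}=q^{\mu-1}$ of them, so we can assign to each final vertex $u$ its own batch $Z_u$. The words on the way from $s$ to $u$ have $\mu-1$ digits in total. Let $\sigma(u)\le\Sigma$ be the sum of these digits. Let $S_u$ consist of $S(Z_u)$ and $\Sigma-\sigma(u)$ padding vertices.

Add a vertex $t^*$ and an arc $t^*t$ of weight $L$, and put $T=\{t^*t\}$. For every final $u$, add an arc $ut^*$ of weight $mB+1$ and arcs $ux$ of weight $mB$ for all $x\in S_u$. Finally, let $r=\frac1\beta\sum_e w(e)$, so the agent never abandons the project while $t$ is reachable.

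The graph is acyclic and has no parallel arcs. An $s$-$t$ path through a lure at level $i+1$ has $(i+1)+(m-1-i)=m$ arcs. Any other $s$-$t$ path lies in $K$, ends with a fallback, or ends with two arcs from a final vertex. Hence the depth is $m$. The construction takes polynomial time, $k\le q\cdot n^{O(1)}$, and the weights are $O(q^{m-1})=O(k^{m-1})$.

**Claim 5.** *Let $|D|\le k$, and let the agent stand at a decision vertex $v$ of $G-D$.*

1. *If $v=s$ and a short path survives, she enters a gadget of $K$.*
2. *Otherwise, if $v$ is not final, she moves to the lexicographically first child whose offer survives. If no offer survives, she enters a fallback.*
3. *If $v$ is final and $vt^*t$ survives, she moves to $t^*$ if and only if $D$ meets all paths $vxt$ with $x\in S_v$.*

*Proof of Claim 5.* Let $v$ have level $i\le m-3$. Some fallback of $v$ survives, and by (1) its perceived cost is less than $L$. The lure leaving $v$, if there is one, has weight more than $L$, so she does not take it.

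All other arcs leaving $v$ have weight $0$, so she compares the remaining paths by their true weight. The offers are ordered by rank, and their weights lie strictly between $L+(i+1)B$ and the weight $L+(i+2)B-1$ of a fallback.

Any other path through a child contains a lure at level at least $i+2$, a fallback from level at least $i+1$, or two last arcs of total weight at least $L+mB$. Its weight is therefore at least $L+(i+2)B$. For $v=s$, the short paths are lighter than all offers, and the other paths of $K$ are heavier than a fallback. This proves the first two parts.

At a final vertex $v$, the paths $vxt$ have perceived cost $mB+\beta L$, and $vt^*t$ has perceived cost $mB+1+\beta L$. By (1), both are less than the weight of the lure. This proves the third part. ∎

For the forward direction, suppose that $Z_u$ contains a string of $\Lambda$. Then $H$ has a vertex cover $X\supseteq S_u$ with $|X|\le h+\Sigma-\sigma(u)$. Delete the $|X|+|E(H)|$ arcs given by Lemma 3.

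Next, consider each step from a decision vertex $v$ to its child $v_\omega$ on the way from $s$ to $u$. For every position $j$ and every digit $b<\omega_j$, delete the arc from $v_{\omega_1\cdots\omega_{j-1}b}$ to $v_{\omega_1\cdots\omega_{j-1}}$. This destroys all offers before that of $v_\omega$ and preserves the offer of $v_\omega$. These steps use $\sigma(u)$ deletions, so we delete at most $k$ arcs in total. By Claim 5, the agent walks to $u$ and then through $t^*$ to $t$.

For the opposite direction, let $D$ be a solution. The agent reaches $t^*$, so she descends through decision vertices to some final vertex $u$. By Claim 5, $D$ meets all short paths and all paths $uxt$ with $x\in S_u$.

Consider one of her steps from $v$ to $v_\omega$. The offer of $v_\omega$ survives, and all earlier offers are destroyed. For a position $j$ and a digit $b<\omega_j$, take the offer for the word $\omega_1\cdots\omega_{j-1}b0\cdots0$. From $v_{\omega_1\cdots\omega_{j-1}}$ onwards it coincides with the surviving offer, so $D$ meets its part before that vertex. These parts are arc-disjoint for distinct pairs $(j,b)$ and for distinct steps. Thus at least $\sigma(u)$ arcs of $D$ lie on offers.

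Take the cover from the second part of Lemma 3, and add every $x\in S_u$ with $ux\in D$. The resulting cover contains $S_u$. The arcs of offers, the arcs of $K$ and the arcs $ux$ form disjoint sets, so its size is at most
$$|D|-\sigma(u)-|E(H)|\le h+\Sigma-\sigma(u).$$
Removing the $\Sigma-\sigma(u)$ padding vertices of $S_u$ leaves a cover of size at most $h$ containing $S(Z_u)$. Hence $Z_u$ contains a string of $\Lambda$, and Proposition 1 applies. ∎

Since $m$ can be any constant that is at least $5$, we obtain the following.

**Corollary 6.** *For every fixed $\beta\in(0,1)$, $T$-path-Deletion has no polynomial compression parameterized by $k+m$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

We now match the exponent of Theorem 4. A *sunflower* is a family of sets in which any two members have the same intersection, called the *core*.

**Proposition 7** ([13], see [10]). *A family of more than $j!\,(p-1)^j$ distinct sets of size $j$ contains a sunflower with $p$ members, and one can be found in polynomial time.*

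**Theorem 8.** *For every fixed $m\ge5$, $T$-path-Deletion with depth at most $m$ and no parallel arcs has a kernel of $O(k^{\binom m2}\log k)$ bits.*

*Proof.* Assume $k\ge2$, since otherwise the problem can be solved directly. We first bound the number of plans that can arise at one vertex.

**Claim 9.** *Let $v\ne t$, and suppose that all $v$-$t$ paths have at most $d$ arcs, where $1\le d\le m$. In polynomial time we can compute a list of $O(k^{d-1})$ paths from $v$ to $t$ that contains the plan at $v$ in $G-D$ whenever $|D|\le k$ and this plan exists.*

*Proof of Claim 9.* Start with all $v$-$t$ paths. There are $|V(G)|^{O(m)}$ of them. Label a path $vx_1\cdots x_jt$ by the set $\{(1,x_1),\dots,(j,x_j)\}$. Since there are no parallel arcs, distinct paths have distinct labels.

While for some $j\ge1$ more than $j!\,(dk+1)^j$ labels have size $j$, find among them a sunflower with $dk+2$ members. Discard the member $P$ that comes last in the agent's order. As $j\le d-1$, the final list has $O(k^{d-1})$ paths.

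It remains to show that a discarded path $P$ is never the plan. Suppose that $P$ survives. If two paths of its sunflower have the same $i$-th arc, then each end of this arc is $v$, is $t$, or belongs to the core together with its position. So this arc also lies on $P$, and it is not in $D$. Consequently, each arc of $D$ lies on at most $d$ paths of the sunflower, one for each position. One of the other $dk+1$ paths therefore survives, and it precedes $P$. ∎

Put $V_0=\{s\}$. For $i=0,\dots,m-1$ and $v\in V_i$, let $\mathcal F_{v,i}$ be the list from Claim 9 with $d=m-i$, sorted in the agent's order. Let $V_{i+1}$ consist of the second vertices, other than $t$, of the paths in these lists. The claim applies because every $v\in V_i$ is the end of a path from $s$ with $i$ arcs. For the same reason, $V_m=\emptyset$. By induction on $i$,
$$|V_{i+1}|\le\sum_{v\in V_i}|\mathcal F_{v,i}|=O\bigl(k^{(m-1)+(m-2)+\dots+(m-i-1)}\bigr).$$
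Thus the lists contain $O(k^\mu)$ paths in total.

Let $|D|\le k$. Again by induction, after $i$ steps in $G-D$ the agent is at $t$ or at some $v\in V_i$. In the latter case her plan is the first surviving path of $\mathcal F_{v,i}$. If no path of this list survives, she has no plan.

We express this walk by a circuit with one input for each arc of a listed path, indicating whether that arc is deleted. Scanning each list with $O(1)$ gates per path identifies its first surviving path. A path $P\in\mathcal F_{v,i}$ is *adopted* if all of the following hold:

- the agent is at $v$ after $i$ steps;
- $P$ is the first surviving path of $\mathcal F_{v,i}$;
- the perceived cost of $P$ is at most $\beta r$, which is a precomputed bit.

The agent is at $x$ after $i+1$ steps exactly when some adopted path of stage $i$ has second vertex $x$. The circuit accepts if she reaches $t$, every arc of $T$ is the first arc of an adopted path, and at most $k$ inputs are set. We may assume $|T|\le m$, and the last condition is checked by a tree of adders of linear size. So the circuit has $O(k^\mu)$ gates, and it is satisfiable exactly when the instance has a solution.

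Apply Proposition 2 with the empty partial assignment, and build the checker for the resulting graph $H$ with $L=0$ and $B=2$. Add a path $st^*t$ with arc weights $0$ and $3$. Set $T=\{t^*t\}$, $r=3/\beta$ and $k'=h+|E(H)|$. We keep $\beta$ if it is a fixed constant, and use $\beta=1/2$ otherwise.

The agent follows a $T$-path exactly when $st^*t$ survives and no short path does. By Lemma 3, the new instance is equivalent to the original one. It has depth at most $5$, constant weights and $O(k^\mu)$ vertices and arcs, so it takes $O(k^\mu\log k)$ bits. ∎

**Corollary 10.** *For $\beta=1$, the bound in Theorem 8 improves to $O(k^{m-1}\log k)$ bits.*

*Proof.* An unbiased agent who leaves $s$ follows her initial plan, the lexicographically first shortest path, all the way to $t$. The circuit therefore needs only the list $\mathcal F_{s,0}$. ∎

## 3 Motivate by Few Deletions

We now let the depth grow and study the running time. The lower bounds come from making the agent execute a program whose input is the set of deleted arcs.

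A *$(q+1)$-way branching program* is an acyclic graph with a start node and two sinks, $\mathrm{acc}$ and $\mathrm{rej}$. Every other node queries a variable with values in $\{0,\dots,q\}$ and has a successor for each value. The *size* of the program is its number of nodes. Its *length* is the largest number of queries on a path. It is *Boolean* if $q=1$.

> **Branching Program Satisfiability (BP-SAT)**
>
> **Input:** A Boolean branching program of size $S$ with $n\le S$ variables.
>
> **Task:** Decide whether some assignment leads from the start node to $\mathrm{acc}$.

A CNF formula with $\lambda$ occurrences of literals gives a program of size $\lambda+2$ and length at most $\lambda$.

**Lemma 11.** *Fix a rational $\beta\in(0,1)$. Given $k$ and a $(q+1)$-way program of size $S$ and length $\ell$, one can construct in time $(Sqk)^{O(1)}$ an instance of $T$-path-Deletion with budget $k$, $|T|=1$ and depth at most $4\ell+q+2$. It has distinct arcs $e_{y,j}\notin T$ for all variables $y$ and $1\le j\le q$. A set $D$ of at most $k$ arcs outside $T$ is a solution if and only if the program accepts the assignment*
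$$a_D(y)=\max\bigl(\{0\}\cup\{j:e_{y,j}\in D\}\bigr).$$

*Proof.* Identify the nodes with $1,\dots,S$ in topological order, with the sinks last. Let $B=q+1$, and let $L$ be the least integer with $\beta(L+SB)<L$.

A *link* of weight $z$ from one vertex to another consists of $k+1$ two-arc paths through new vertices, each with arc weights $z$ and $0$ in this order. Deleting $k$ arcs cannot destroy a link. The task graph contains the nodes of the program, a target $t$, and the following parts.

- For every variable $y$, there is a path $y_0y_1\cdots y_q$ with $y_q=t$ and all weights $0$. We put $e_{y,j}=y_{j-1}y_j$.
- For every node $u$ querying $y$ and every $j\in\{0,\dots,q\}$, there is a vertex $[u,j]$. Links of weight $0$ lead from $u$ to $[u,j]$, and from $[u,j]$ to the successor of $u$ for the value $j$. A link of weight $L+uB+j$ leads from $[u,j]$ to $y_j$.
- There is a link from $\mathrm{rej}$ to $t$ and a single arc from $\mathrm{acc}$ to $t$, both of weight $L+SB$. This single arc forms $T$.

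The source is the start node, and $r=\frac1\beta\sum_e w(e)$. Each query contributes four arcs to a path, which gives the bound on the depth.

Let $|D|\le k$ and $D\cap T=\emptyset$. Every node $u$ can still reach $t$. Each $u$-$t$ path has exactly one arc of positive weight, and this weight lies between $L+uB$ and $L+SB$.

Suppose that the agent is at a node $u$ querying $y$. All arcs leaving $u$ have weight $0$, so her plan is a lightest surviving path. Paths through a successor of $u$ weigh at least $L+(u+1)B$. A path that uses the link from $[u,j]$ to $y_j$ weighs $L+uB+j<L+(u+1)B$, and such a path survives exactly when $j\ge a_D(y)$. Hence she goes to $[u,j]$ with $j=a_D(y)$.

At $[u,j]$, the link to $y_j$ has perceived cost at least $L$. Continuing to the successor has perceived cost at most $\beta(L+SB)<L$, so she continues. She thus follows the computation on $a_D$, and she uses the arc of $T$ exactly when it accepts. ∎

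**Theorem 12.** *Fix a rational $\beta\in(0,1)$, and consider $T$-path-Deletion with $|T|=1$.*

*(a) Suppose that it is solvable in time $f(k)\,m^{ck}\,|M|^{O(1)}$ for some function $f$ and some $0<c<2$. Then for some $\delta>0$, BP-SAT is solvable in time $2^{(1-\delta)n}S^{O(1)}$.*

*(b) Let $\alpha\in(0,1)$ be rational and $0<c<2-\alpha$. Suppose that instances with depth at most $m$ and budget $k=\lceil m^\alpha\rceil$ are solvable in time $m^{ck}\,|M|^{O(1)}$. Then for some $\delta>0$, BP-SAT on programs of length at most $n^{1+\delta}$ is solvable in time $2^{(1-\delta)n}S^{O(1)}$.*

*Proof.* Take a Boolean program of size $S$ and length $\ell$. Let $k,p,q$ be positive integers with
$$k\lfloor\log_2(pq)\rfloor\ge n.\tag{2}$$
Split the variables into $k$ blocks, each of size at most $\lfloor\log_2(pq)\rfloor$. For each block $g$, fix a surjection $\varphi_g$ from $\{1,\dots,p\}\times\{1,\dots,q\}$ onto the assignments of the block.

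Introduce variables $y^{g,1},\dots,y^{g,p}$ with values in $\{0,\dots,q\}$. They encode the assignment $\varphi_g(i,y^{g,i})$, where $i$ is the first index with $y^{g,i}\ne0$. If all of them are zero, they encode $\varphi_g(1,1)$.

Replace every query to a variable of block $g$ by a chain of $p$ nodes. The chain reads $y^{g,1},y^{g,2},\dots$ until the encoded assignment is known, and then moves to the appropriate successor. This gives a $(q+1)$-way program of size at most $Sp$ and length at most $\ell p$. Apply Lemma 11 to it.

Every solution $D$ encodes a satisfying assignment through $a_D$. Conversely, every Boolean assignment is encoded by deleting one arc per block. We have therefore reduced BP-SAT, in time $(Skpq)^{O(1)}$, to an instance with budget $k$ and depth at most $4\ell p+q+2$. It remains to choose the parameters.

For (a), let $k$ be a constant and $p=q=2^{\lceil n/(2k)\rceil}$. Then (2) holds, and the depth is $O(S\cdot2^{n/(2k)})$. The total running time is
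$$2^{cn/2+O(n/k)}\cdot S^{O(k)},$$
where the constant in $O(n/k)$ does not depend on $k$. Since $c<2$, a sufficiently large $k$ gives the result.

For (b), choose a rational $\eta$ with $0<\eta<1-\alpha$ and $c<2-\alpha-\eta$. For $m\ge2$, put
$$k=\lceil m^\alpha\rceil,\qquad p=\lceil m^{1-\alpha-\eta}\rceil,\qquad q=\lfloor m/2\rfloor.$$
Take the least $m$ that satisfies (2). The left side of (2) is asymptotic to $(2-\alpha-\eta)m^\alpha\log_2m$, so minimality gives
$$n=(2-\alpha-\eta+o(1))\,k\log_2m=m^{\alpha+o(1)}.$$
If $\delta\le\eta$ and $\ell\le n^{1+\delta}$, then $\ell p\le m^{1+\alpha\delta-\eta+o(1)}=o(m)$. Hence the depth is at most $m$ for large $n$. The instance has size $S^{O(1)}$, and
$$m^{ck}=2^{\left(\frac{c}{2-\alpha-\eta}+o(1)\right)n}.$$
The fraction is less than $1$, so a sufficiently small $\delta$ gives the result. ∎

The bound in part (b) is smaller than $m^{2k}$, and the next theorem shows that it can be attained. The algorithm of [6] branches on the arcs of all plans along the agent's walk. Ours also remembers a prefix of the route that she is meant to take. This prefix only grows, which limits the number of ways to choose the plan to branch on.

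**Theorem 13.** *$T$-path-Deletion is solvable in time $\binom{m+k}{k}m^k\cdot|M|^{O(1)}$. Moreover, every instance has at most $\binom{m+k}{k}m^k$ inclusion-minimal solutions.*

*Proof.* We define a procedure $\mathrm{Branch}(D,W)$, where $D$ is a set of arcs and $W$ is a path starting at $s$. Initially $D=\emptyset$ and $W$ consists of $s$ alone.

The procedure computes the walk $R$ of the agent in $G-D$. If $R$ is a $T$-path, it reports $D$ and returns. Otherwise, if $|D|<k$, it applies one of two rules, with all plans taken in $G-D$.

1. If $W$ is not a prefix of $R$, let $v$ be the last vertex of their longest common prefix. For every arc $e$ of the plan at $v$, if there is a plan, call $\mathrm{Branch}(D\cup\{e\},W)$.
2. If $W$ is a prefix of $R$, consider every prefix $W'$ of $R$ that contains $W$ and ends at a vertex $v\ne t$ that has a plan. For every arc $e$ of this plan, call $\mathrm{Branch}(D\cup\{e\},W')$.

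Only solutions are reported. Let $D^*$ be a minimal solution, and let $P^*$ be the agent's route in $G-D^*$. Consider a call in which $D\subsetneq D^*$ and $W$ is a prefix of $P^*$. By minimality, $R\neq P^*$. Let $v$ be the last vertex of the longest common prefix of $R$ and $P^*$. Then $v\ne t$.

The plan at $v$ in $G-D^*$ is a path of $G-D$, so there is a plan at $v$ in $G-D$. If this plan avoided $D^*$, it would also be the plan in $G-D^*$, and the agent would make the same move at $v$ in both graphs. Hence it contains an arc $e\in D^*\setminus D$.

If $v$ lies strictly before the end of $W$, then rule 1 branches on $e$. Otherwise rule 2 does, with $W'$ the prefix of $P^*$ that ends at $v$. In both cases some child call has a larger subset of $D^*$ and a prefix of $P^*$. By induction, $D^*$ is reported.

A call at recursion depth $j$ is determined by two sequences of length $j$. The first lists the numbers of arcs of the successive prefixes, and it is nondecreasing with values in $\{0,\dots,m-1\}$. The second lists the positions of the deleted arcs in their plans, with at most $m$ choices each. So the number of calls is at most
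$$\sum_{j=0}^k\binom{m+j-1}{j}m^j\le\binom{m+k}{k}m^k.$$
Each call takes polynomial time, since plans are found by shortest-path computations. ∎

**Corollary 14.** *Fix a rational $\beta\in(0,1)$. For all $m\ge2$ and $k\ge1$, the largest number of inclusion-minimal solutions of an instance with depth at most $m$ and budget $k$ lies between*
$$\Bigl(\tfrac1{224}\bigl(m+\tfrac{m^2}k\bigr)\Bigr)^k\quad\text{and}\quad\Bigl(e\bigl(m+\tfrac{m^2}k\bigr)\Bigr)^k.$$

*Proof.* The upper bound follows from Theorem 13 and $\binom{m+k}k\le(e(m+k)/k)^k$.

If $k\le m/7$, let $\ell=q=\lfloor m/7\rfloor\ge m/14$. Apply Lemma 11 to the program that reads $\ell$ variables once each and accepts when at least $k$ are nonzero. The depth is at most $5\ell+2\le m$. Choosing $k$ variables and one arc $e_{y,j}$ for each gives a minimal solution. There are $\binom\ell k\ell^k\ge(m^2/(196k))^k$ such choices, and $m+m^2/k\le\frac87m^2/k$.

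If $k>m/7$, take $k$ internally disjoint $s$-$t$ paths, each with $m$ arcs of weight $0$. Add an arc $st$ of weight $1$, and set $T=\{st\}$ and $r=1/\beta$. Deleting one arc from each of the $k$ paths gives $m^k$ minimal solutions, and $m+m^2/k<8m$. ∎

## 4 Conclusion

At fixed depth $m\ge5$ and fixed $\beta<1$, the optimal kernel exponent of $T$-path-Deletion without parallel arcs is $\binom m2$, unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$. For growing depth, the factor $m^{2k}$ improves to $\binom{m+k}{k}m^k$, and Theorem 12 gives conditional evidence that its exponent is right when $k$ is polynomially smaller than $m$. We close with two open questions.

The first concerns parallel arcs, which are allowed in [7] and used in the reductions of [6]. Our lower bounds still apply. Subdividing every arc, with weight $0$ on its second half, removes parallel arcs and doubles the depth. The kernel exponent therefore lies between $\binom m2$ and $\binom{2m}2$ under the same assumption. What is its exact value?

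The second concerns budgets much larger than $m$. There can still be $m^k$ minimal solutions, but we have no matching lower bound for deciding whether one exists. For example, can instances with $k=m^3$ be solved in time $m^{ck}|M|^{O(1)}$ for some $c<1$?
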